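# UNIVERSAL APPROXIMATION IN MEASURE WITHOUT CANCELLATION USING FEEDFORWARD NETWORKS WITH PROBABILITY DENSITY ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stinchcombe and White [16] proved that single hidden layer networks whose activation function is continuous and integrable, with nonzero integral, approximate every measurable function in measure. We drop continuity and strengthen the conclusion, for any number of inputs and any input distribution. If the activation is a probability density, the hidden units need not cancel one another: every nonnegative measurable function is a limit in measure of networks in which all weights other than the biases are positive. If the activation is merely integrable and not almost everywhere zero, every measurable function is almost everywhere the sum of an absolutely convergent series of weighted hidden unit outputs. No monotone activation has the second property, and no nonnegative monotone activation has the first. Both results extend to $L_p$ for $0<p<1$. Under the hypotheses of [16] they have counterparts in $L_p$, $p\ge1$, and in the uniform metric, once a fixed set of arbitrarily small probability is removed. With two or more inputs this removal cannot in general be avoided.

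## 1. INTRODUCTION

Stinchcombe and White [16] (SW) showed that a single hidden layer network can be a universal approximator although its activation function $G$ is not sigmoid. They take $G$ integrable, with nonzero integral. If $G$ also lies in $L_p$, $1\le p<\infty$, the networks are dense in local $L_p$. If $G$ is continuous, they approximate continuous functions uniformly on compacta, and arbitrary measurable functions in measure.

The class of activation functions has since been much enlarged. Hornik [8] obtained denseness in $L_p(\mu)$, for finite $\mu$, from any bounded nonconstant activation. Leshno, Lin, Pinkus and Schocken [10] showed that, under mild regularity conditions, uniform approximation on compacta fails only for polynomials. Noncompact domains are treated by Wang and Qu [17], van Nuland [12], and Neufeld and Schmocker [11].

These denseness theorems concern the linear span of the hidden units. They allow a small output to arise as the difference of very large contributions, and so they do not yield absolutely convergent representations. The contributions can be controlled when the target is sufficiently smooth (Barron [2]). The ridgelet formulas of Candès [3] and Sonoda and Murata [14] reach square integrable targets, with convergence in mean square.

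With one input more is known. Positive mixtures of a density approximate nonnegative functions. Filippov and Oswald [7] and Laugesen [9] expand $L_p$ functions in translates and dilates of one function, and Arutyunyan [1] expands measurable functions in Haar series that converge absolutely almost everywhere.

With two or more inputs there is an obstacle, because each hidden unit is constant along hyperplanes. A nonnegative unit has at least twice as much mass in a ball as in the concentric ball of half the radius, as one sees by comparing hyperplane sections. The same is then true of every positive combination of such units, so cancellation appears to be indispensable.

We show that for integrable activation functions it is not. The unwanted mass cannot be removed, but it can be packed into a set of arbitrarily small probability. This gives approximation in measure with no cancellation beyond that already present in $G$, and it gives exact representation, almost everywhere, by absolutely convergent series. These conclusions are false for sigmoid and rectified linear activations, so they are not consequences of denseness.

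The packing is of Besicovitch type. Davies [5] proved that a measurable plane set can be covered by lines without increasing its area. Falconer [6] obtained higher dimensional results of this kind, and Csörnyei [4] allowed general measures in the plane. These results concern unions, whereas a network forms sums. We therefore need slabs that cover most points of a given set exactly once, and most other points not at all. Our construction of such slabs uses digit expansions, in the manner of Sawyer [13].

Section 2 contains the definitions, the theorems and some examples. All proofs are deferred to Section 3.

## 2. MAIN RESULTS

Our notation is close to that of SW. Let $r\in\mathbb N$, let $M^r$ be the set of Borel functions $f:\mathbb R^r\to\mathbb R$, and let $\lambda^r$ be Lebesgue measure, with $\lambda=\lambda^1$. Activation functions are Borel functions $G:\mathbb R\to\mathbb R$. We write $L_p=L_p(\mathbb R,\lambda)$ and $EG=\int G\,d\lambda$.

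Fix once and for all a nonempty open cone $\Theta\subset\mathbb R^r\setminus\{0\}$. Let $\mathbf A^r$ be the set of affine functions $A(x)=w'x+b$ with $w\in\Theta$ and $b\in\mathbb R$. The choice $\Theta=\mathbb R^r\setminus\{0\}$ is that of SW, while $\Theta=(0,\infty)^r$ makes all input weights positive.

A *network* is a finite list of pairs $(\beta_j,A_j)\in\mathbb R\times\mathbf A^r$. Its *output* and *gross output* are

$$g(x)=\sum_j\beta_jG(A_j(x)),\qquad g^\#(x)=\sum_j|\beta_jG(A_j(x))|.$$

Always $|g|\le g^\#$, with equality at $x$ exactly when no two units contribute with opposite signs there. The network is *positive* if all $\beta_j\ge0$.

An *expansion* of $f$ with respect to a measure $\mu$ is a finite or countable list of such pairs for which

$$f^\#(x)\equiv\sum_j|\beta_jG(A_j(x))|<\infty\quad\text{and}\quad f(x)=\sum_j\beta_jG(A_j(x))\qquad\mu\text{-a.e.}$$

The gross outputs $g^\#$ and $f^\#$ depend on the list, and not only on its sum.

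For a probability measure $\mu$ on $\mathbb R^r$ put

$$[f]_p=\int|f|^p\,d\mu\quad(0<p<1),\qquad [f]_0=\int\min(|f|,1)\,d\mu .$$

These functionals are subadditive. Let $L_p(\mu)$ consist of the $f\in M^r$ with $[f]_p<\infty$. Then $L_0(\mu)=M^r$, and $[\,\cdot\,]_0$ defines convergence in measure, as does the metric $\rho_\mu$ of SW.

Our first result assumes $EG\neq0$. Changing the sign of $G$ if necessary, we take $EG>0$ and set $\kappa=\|G\|_1/EG$. Note that $\kappa=1$ when $G\geq0$.

**THEOREM 2.1:** Let $G\in L_1$ with $EG>0$, let $\mu$ be any probability measure on $\mathbb R^r$, and let $0\le p<1$. For every $f\in L_p(\mu)$ and $\varepsilon>0$ there is a network with

$$[g-f]_p<\varepsilon\quad\text{and}\quad[\,g^\#-\kappa|f|\,]_p<\varepsilon .$$

If $f\ge0$, the network can be taken positive. Moreover, every $f\in L_p(\mu)$ has an expansion with $[\,f^\#-\kappa|f|\,]_p<\varepsilon$. □

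For $p=0$ the first inequality alone gives the $\rho_\mu$-denseness in Theorem 2.2 of SW, without continuity of $G$. The improvement lies in the second. If $G$ is the normal density, or any other probability density, the gross output is close to $|f|$, which is the least that an approximation to $f$ permits. Taking $\Theta=(0,\infty)^r$, we see that networks with only excitatory connections approximate every nonnegative measurable function in measure.

Expansions exist even when $EG=0$.

**THEOREM 2.2:** Let $G\in L_1$ be nonzero on a set of positive Lebesgue measure. Then every $f\in M^r$ has an expansion with respect to any $\sigma$-finite measure $\mu$ on $\mathbb R^r$. If $\mu$ is a probability measure, $0<p<1$ and $f\in L_p(\mu)$, the expansion can be chosen so that $[f^\#]_p\le C[f]_p$, where $C$ depends only on $G$ and $p$. □

Thus one hidden layer with countably many units computes an arbitrary measurable function exactly, at almost every input and in whatever order the units are summed. We may take $\mu=\lambda^r$. The theorem covers derivatives of the normal density, and also the single period of the sine function that is excluded in SW.

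We turn to the $L_p$ metrics with $p\ge1$ and the uniform metric. The hypotheses on $G$ are now those of Theorems 2.1 and 2.2 of SW respectively.

**THEOREM 2.3:** For every probability measure $\mu$ on $\mathbb R^r$ and every $\eta\in(0,1)$ there is a compact set $K$, with $\mu(K)>1-\eta$, having the following property. Let $G\in L_1$ with $EG>0$, and suppose that either

(a) $G\in L_p$, $1\le p<\infty$, and $X=L_p(K,\mu)$; or

(b) $G$ is continuous and $X=C(K)$.

Then the conclusions of Theorem 2.1 hold on $K$ for every $f\in X$, with the norm of $X$ in place of $[\,\cdot\,]_p$. In case (b) the expansion converges to $f$ absolutely and uniformly on $K$, and if $G\ge0$ and $f>0$ it can be taken with all $\beta_j\ge0$. □

The set $K$ does not depend on $f$, $G$, $p$ or the accuracy required.

The method also limits the number of hidden units that respond to a typical input.

**THEOREM 2.4:** Let $k\in\mathbb N$. Suppose that $G$ vanishes outside $[0,k)$ and that $\sum_{i\in\mathbb Z}G(t-i)=1$ for all $t$. For every probability measure $\mu$, every $f\in M^r$ and every $\varepsilon>0$, there are a network and a set of measure greater than $1-\varepsilon$ at each point $x$ of which $|g(x)-f(x)|<\varepsilon$ and at most $k$ of the numbers $G(A_j(x))$ are nonzero. □

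With $G=1_{[0,1)}$ one active unit suffices, and with the continuous triangular bump two suffice, however large $r$ may be.

We next ask which activation functions behave in this way. For a bounded interval $I$, let $nI$ be the concentric interval $n$ times as long. Call a locally integrable $G$ *peaked* if for every integer $n\geq2$ there is an $I$ with

$$n\int_{nI\setminus I}|G|\,d\lambda<\int_I|G|\,d\lambda .$$

Call a function *piecewise monotone* if it is monotone on each component of the complement of a finite set of break points.

**THEOREM 2.5:** Let $G$ be locally integrable.

(a) If $G\ge0$ is peaked, the conclusions of Theorem 2.1 hold with $p=0$ and $\kappa=1$, for every probability measure $\mu$.

(b) Suppose that $|G|$ is piecewise monotone and $G$ is not peaked. Let $\mu$ be a probability measure equivalent to $\lambda^r$, and let $f(x)=1/|x_1|$ for $x_1\neq0$. Then $f$ is not the limit in measure of any sequence of networks whose gross outputs are bounded in probability. In particular $f$ has no expansion, and if $G\ge0$ it is not a limit in measure of positive networks. □

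Among nonnegative, locally integrable, piecewise monotone activations, therefore, being peaked is necessary and sufficient, both for positive approximation and for the existence of expansions. For example, $(1+t^2)^{-\alpha/2}$ with $\alpha>0$ is peaked exactly when $\alpha\ge1$.

If $G$ is monotone, then $|G|\ge\sup_I|G|$ on one of the two intervals making up $3I\setminus I$. Hence $G$ is not peaked, and part (b) applies to all squashing functions and to the rectified linear function.

Our last result shows that the exceptional sets and the restriction $p<1$ are needed, whatever the activation.

**THEOREM 2.6:** Let $r\ge2$. There is a bounded continuous $f$ on $\mathbb R^r$ with the following property. If $f=\sum_j\phi_j(A_j)$ Lebesgue almost everywhere on a ball $B$, where the $\phi_j$ are Borel functions and $A_j\in\mathbf A^r$, then $\int_B\sum_j|\phi_j(A_j)|\,d\lambda^r=\infty$. □

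So for $r\ge2$ the bounds of Theorems 2.1 and 2.2 fail for every $p\ge1$ when $\mu$ is uniform on a ball, and the set $K$ of Theorem 2.3 has empty interior. The $L_p$ and uniform conclusions of SW on a whole cube cannot be strengthened in the present sense. For continuous $G$, moreover, no expansion of this $f$ with respect to $\lambda^r$ converges absolutely everywhere, since by Baire's theorem its gross output would be bounded on some ball.

Theorems 2.1–2.3 extend to several outputs by treating each component separately. Our constructions use very many hidden units, and we claim no rate of approximation.

## 3. MATHEMATICAL PROOFS

We begin with one input. In the first two lemmas, networks have units $G(at+b)$ with $a>0$. Substituting $t=A(x)$ with $A\in\mathbf A^r$ turns such a network into a network on $\mathbb R^r$. We write $C_c$ for the continuous functions on $\mathbb R$ with compact support, $\sigma$ for a finite Borel measure on $\mathbb R$, and $J$ for a compact interval.

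**LEMMA 3.1:** Let $H(t)=cG(at+b)$ with $a,c>0$, and let $\psi\in C_c$. Suppose that one of the following holds:

(i) $G$ is continuous and $X=C(J)$;

(ii) $G\in L_p$, $1\le p<\infty$, and $X=L_p(\sigma)$;

(iii) $G$ is locally integrable, $\sigma$ has compact support, and $X=L_1(\sigma)$.

Then $(\psi*H,\,|\psi|*|H|)$ is a limit in $X\times X$ of pairs $(g,g^\#)$. If $\psi\ge0$, the networks can be taken positive.

**PROOF:** Let $I$ be a compact interval containing the support of $\psi$, and put

$$F(s)=\big(\psi(s)H(\cdot-s),\ |\psi(s)H(\cdot-s)|\big),\qquad s\in I.$$

In case (i), $F$ is a continuous map into $X\times X$. In the other cases, with $p=1$ in (iii), Tonelli's theorem gives $\int_I\int|H(t-s)|^p\,d\sigma(t)\,ds<\infty$. Hence $F(s)\in X\times X$ for almost every $s$, and $F$ is Bochner integrable because $X$ is separable.

In each case $\int_IF\,ds=(\psi*H,|\psi|*|H|)$. This integral lies in the closed convex hull of the values of $\lambda(I)F$. A convex combination of those values is a pair $(g,g^\#)$ of the required kind. □

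**LEMMA 3.2:** Let $0\le\phi\in C_c$.

(a) If $G\in L_1$ and $EG>0$, then in cases (i) and (ii) of Lemma 3.1 there are positive networks with $g\to\phi$ and $g^\#\to\kappa\phi$ in $X$.

(b) If $G\ge0$ is peaked and $\sigma$ has compact support, there are positive networks with $g\to\phi$ in $L_1(\sigma)$.

(c) If $G\in L_1$ is not almost everywhere zero, there is $C_0$, depending only on $G$, with the following property. For every $\sigma$ and $\eta>0$ there is $\tau\in\mathbb R$ such that, for every $\gamma\in\mathbb R$, some network satisfies

$$\int|g(t)-1_{[0,1)}(t)\cos(\tau t+\gamma)|\,d\sigma(t)<\eta,\qquad\int(g^\#-C_01_{[0,1)})^+\,d\sigma<\eta .$$

**PROOF:** (a) Put $H_a(t)=aG(at)/EG$. As $a\to\infty$, we have $\phi*H_a\to\phi$ and $\phi*|H_a|\to\kappa\phi$ uniformly on $\mathbb R$. Apply Lemma 3.1.

(b) Choose $I=(b-h,b+h)$ as in the definition of a peaked function, with $n^2$ in place of $n$. Let $H_n$ be the multiple of $G(nht+b)$ having integral one over $|t|<1/n$. Its integral over $1/n\le|t|<n$ is less than $n^{-2}$. Hence $\phi*H_n\to\phi$ uniformly on compacta, and Lemma 3.1 applies.

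(c) Choose $\xi$ with $z\equiv\int G(u)e^{-i\xi u}du\ne0$, and put $C_0=\|G\|_1/|z|$. Take $0\le\phi\in C_c$ so close to $1_{[0,1)}$ that $(1+C_0)\int|\phi-1_{[0,1)}|\,d\sigma<\eta/3$. Let

$$H_a(t)=aG(at),\qquad\psi(s)=\phi(s)\,\mathrm{Re}\big(z^{-1}e^{i(a\xi s+\gamma)}\big).$$

Then

$$\psi*H_a(t)=\mathrm{Re}\Big(z^{-1}e^{i(a\xi t+\gamma)}\int\phi(t-u/a)e^{-i\xi u}G(u)\,du\Big)=\phi(t)\cos(a\xi t+\gamma)+o(1),$$

and $|\psi|*|H_a|\le C_0\phi+o(1)$. Both error terms tend to zero as $a\to\infty$, uniformly in $t$ and $\gamma$. Fix $a$ large and put $\tau=a\xi$. For each $\gamma$, apply Lemma 3.1(ii) with $p=1$. □

The passage to several inputs rests on a construction in the $(t,y)$ plane. A *strip* is a set $\{(t,y):0\le y-\ell(t)<h\}$ with $\ell$ affine and $h>0$. Its slope is that of $\ell$. Rectangles and squares have sides parallel to the axes.

**LEMMA 3.3:** Let $0<p<1$, $T\ge2$, $\delta=1/(T-1)$ and $\Lambda\ge1$. There is a finite sum $m$ of indicators of strips, with slopes at most $T^2$ in absolute value, and a finite union of parallelograms $D\subset[0,1]\times[0,T^2]$, of area one, such that

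$$\int_Q|m-1_D|^p\,d\lambda^2\le3\delta$$

for every square $Q$ of side $\Lambda$.

**PROOF:** Let $n\ge2$ be an integer, to be chosen last. Let $T^2=s_1>s_2>\dots>s_n=1$ be equally spaced, and put

$$c_k(t)=s_kt+T(1-t).$$

For each string of digits $d\in\{0,\dots,n-1\}^n$ define

$$\ell_d(t)=\sum_{k=1}^nn^{-k}d_kc_k(t),\qquad S_d=\{(t,y):0\le y-\ell_d(t)<n^{-n}\},$$

and let $m=\sum_d1_{S_d}$. We repeatedly use the identity

$$\sum_{j=k+1}^n(n-1)n^{-j}+n^{-n}=n^{-k},\qquad0\le k\le n.\tag{1}$$

Since $|s_k-T|\le T^2$, the slopes are as stated. Also $\int m(t,y)\,dy=1$ for every $t$, and $m^p\le m$ because $m$ is integer valued. We consider four ranges of $t$.

*First, let $0\le t\le1$.* Here $T^2\ge c_1(t)\ge\dots\ge c_n(t)\ge1$. Suppose that $d$ and $e$ first differ in place $k$, with $d_k<e_k$. By (1),

$$\sum_{j>k}n^{-j}d_jc_j(t)+n^{-n}\le n^{-k}c_k(t),$$

so $\ell_d(t)+n^{-n}\le\ell_e(t)$. The sections of the strips at $t$ are therefore disjoint. By (1) with $k=0$, they lie in $[0,T^2]$. Let $D$ be the part of $\bigcup_dS_d$ with $0\le t\le1$. Then $D$ has area one, and $m=1_D$ in this range.

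*Second, let $t\in(-\delta,0)\cup(1,1+\delta)$.* This range contributes at most $2\delta$ to the integral.

It remains to show that, when $n$ is large, for every other $t$ and every interval $J$ of length $\Lambda$,

$$\int_Jm(t,y)^p\,dy\le\delta/\Lambda.\tag{2}$$

The function $c_1$ is nonconstant and does not depend on $n$. Choose $R\ge2$ such that $|c_1(t)|\ge2\Lambda(\Lambda+1)/\delta$ for $|t|>R$.

*Third, let $|t|>R$.* The section of $S_d$ meets $J$ only if $\ell_d(t)$ lies in a certain interval of length $\Lambda+1$. With $d_2,\dots,d_n$ fixed, this happens for at most $1+n(\Lambda+1)/|c_1(t)|$ values of $d_1$. Hence

$$\int_Jm(t,y)\,dy\le\frac1n+\frac{\delta}{2\Lambda},$$

which gives (2) for large $n$.

*Fourth, let $|t|\le R$ and $t\notin(-\delta,1+\delta)$.* The number $s=T(1-1/t)$ then lies in $[1,T^2]$, and $c_j(t)=(s_j-s)t$. Thus $|c_j(t)|\le T^2R$ for all $j$, while $|c_k(t)|\le T^2R/n$ for some $k$.

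Fix $d_1,\dots,d_{k-1}$. By (1), the sections of all strips with these initial digits lie within

$$n^{1-k}|c_k(t)|+T^2Rn^{-k}\le2T^2Rn^{-k}$$

of the point $\sum_{j<k}n^{-j}d_jc_j(t)$. There are $n^{k-1}$ choices of initial digits, so $m(t,\cdot)$ vanishes outside a set of measure at most $4T^2R/n$. By Hölder's inequality,

$$\int m(t,y)^p\,dy\le(4T^2R/n)^{1-p}.$$

This gives (2) for large $n$, uniformly in $t$. □

The proportion $T^{-2}$ of the rectangle occupied by $D$ is small, but it does not depend on $\Lambda$. This allows us to repeat the construction until any given set is exhausted. A *slab* is a set $\{x:0\le A(x)<1\}$ with $A\in\mathbf A^r$. Equivalently, it is a set $\{x:w'x\in[a,b)\}$ with $w\in\Theta$ and $a<b$.

**LEMMA 3.4:** Let $\mu$ be a probability measure on $\mathbb R^r$, let $B$ be a Borel set, and let $0<p<1$ and $\varepsilon>0$. There is a finite sum $m$ of indicators of slabs with $[m-1_B]_p<\varepsilon$. In particular, $\mu\{m\ne1_B\}<\varepsilon$.

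**PROOF:** For a Borel function $e$ on $\mathbb R^r$, in any dimension $r$, put

$$N(e)=\sup_x\int_{x+[0,1]^r}|e|^p\,d\lambda^r .$$

This functional is subadditive. An invertible linear change of variables alters it by at most a constant factor.

*Step 1.* Let $P_0$ be a bounded plane rectangle and let $\gamma>0$. We show that $1_{P_0}$ is an $N$-limit of finite sums of indicators of strips with slopes in $[-\gamma,\gamma]$.

Fix $T$, and call a closed rectangle $P$ flat if its height is at most $\gamma$ times its width. Map $[0,1]\times[0,T^2]$ onto $P$ by rescaling and translating the coordinates. Apply Lemma 3.3 with $\Lambda$ so large that the preimage of every unit square lies in a square of side $\Lambda$. We obtain a finite union of parallelograms $D_P\subset P$, and a sum $m_P$ of indicators of strips with slopes in $[-\gamma,\gamma]$, such that

$$\lambda^2(D_P)=T^{-2}\lambda^2(P),\qquad N(m_P-1_{D_P})\le3\delta\,\lambda^2(D_P).$$

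Let $U_0$ be the interior of $P_0$. Given the open set $U_i$, choose finitely many disjoint flat rectangles $P\subset U_i$ that cover at least half its area. Remove the closures of their sets $D_P$ to obtain $U_{i+1}$. Then

$$\lambda^2(U_{i+1})\le\Big(1-\frac1{2T^2}\Big)\lambda^2(U_i).$$

All the sets $D_P$ are disjoint and have boundaries of area zero. Summing over the rectangles chosen in the first $i$ stages,

$$N\Big(\sum_Pm_P-1_{P_0}\Big)\le3\delta\,\lambda^2(P_0)+\lambda^2(U_i).$$

This is small if first $T$ and then $i$ is large.

*Step 2.* Let $\mathcal T$ be the $N$-closure of the finite sums of indicators of slabs in $\mathbb R^r$. It is closed under addition. We claim that it contains the indicator of

$$\{x:w_i'x\in I_i,\ i=1,\dots,k\}\tag{3}$$

whenever $w_1,\dots,w_k\in\Theta$ are linearly independent and the $I_i$ are intervals of the form $[a,b)$.

For $k=1$ the set (3) is a slab. Assume the claim for some $k<r$, and take $k+1$ vectors and intervals. Use $w_1'x,\dots,w_{k+1}'x$ as part of a linear coordinate system, and put $t=w_{k+1}'x$ and $y=w_k'x$. Choose $\gamma$ so small that $w_k-cw_{k+1}\in\Theta$ for $|c|\le\gamma$.

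Apply Step 1 to the rectangle $I_{k+1}\times I_k$, and multiply by the indicator of $\{w_i'x\in I_i,\ i<k\}$. Each strip yields a set of the form (3), with the $k$ independent vectors $w_1,\dots,w_{k-1},w_k-cw_{k+1}$. The indicators of these sets lie in $\mathcal T$, and their sums converge in $N$ to the indicator in question. This proves the claim.

*Step 3.* Choose a compact $F$ and an open $U$ with $F\subset B\subset U$ and $\mu(U\setminus F)<\varepsilon/2$. Since $\Theta$ contains a basis, $\mathbb R^r$ can be tiled by arbitrarily small cells of the form (3) with $k=r$. Hence there are $\rho\in(0,1]$ and a finite union $B'$ of disjoint cells such that

$$F\subset B'+z\subset U\qquad\text{for all }z\in[0,\rho]^r.$$

By Step 2, some finite sum $m_0$ of indicators of slabs has $N(m_0-1_{B'})<\varepsilon\rho^r/2$. By Tonelli's theorem,

$$\int_{[0,\rho]^r}\int|m_0-1_{B'}|^p(x-z)\,d\mu(x)\,dz\le N(m_0-1_{B'}).$$

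So for some $z\in[0,\rho]^r$ the function $m=m_0(\cdot-z)$ satisfies $[m-1_{B'+z}]_p<\varepsilon/2$, and then $[m-1_B]_p<\varepsilon$. The last assertion holds because $m-1_B$ is integer valued. □

**PROOF OF THEOREM 2.1:** Let $\mathcal R$ be the set of finite sums $\sum_j\phi_j(A_j)$ with $0\le\phi_j\in C_c$ and $A_j\in\mathbf A^r$. Convergence in $L_1(\mu)$ implies convergence in $[\,\cdot\,]_p$, and the indicator of a slab is an $L_1(\mu)$ limit of elements of $\mathcal R$. Lemma 3.4 and the denseness of simple functions now give

$$\mathcal R\text{ is dense among the nonnegative elements of }L_p(\mu),\qquad0\le p<1.\tag{4}$$

For $p=0$ we have used $[\,\cdot\,]_0\le[\,\cdot\,]_{1/2}$.

Let $f\ge0$, and approximate $f$ by $u=\sum_j\phi_j(A_j)\in\mathcal R$. Apply Lemma 3.2(a) to each $\phi_j$ in the space $L_1(\mu A_j^{-1})$, and join the resulting lists. Outputs add, and so do gross outputs. We obtain positive networks with $g\to u$ and $g^\#\to\kappa u$ in $L_1(\mu)$. This proves the assertion about networks when $f\ge0$. In general, apply it to $f^+$ and $f^-$, reverse the signs of the output weights for $f^-$, and use $f^++f^-=|f|$.

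For the expansion, choose $\varepsilon_n>0$ with $(2+\kappa)\sum_{n\geq0}\varepsilon_n<\varepsilon$. Put $f_0=f$. Let $g_n$ be a network for $f_n$ with both errors less than $\varepsilon_n$, and put $f_{n+1}=f_n-g_n$. For $n\ge1$,

$$[g_n^\#]_p\le\varepsilon_n+\kappa\varepsilon_{n-1}.$$

These numbers are summable, so $f^\#\equiv\sum_ng_n^\#$ is finite almost everywhere, and $[f^\#-\kappa|f|]_p<\varepsilon$. The series formed from all the units therefore converges absolutely almost everywhere. Its sum is $f$, because $f_n\to0$ in measure. □

**PROOF OF THEOREM 2.2:** We reduce the residual repeatedly by a fixed factor, as in Filippov and Oswald [7]. As in Laugesen [9], it is the concavity of $t^p$ that makes this possible when $EG=0$.

Let $\mu$ be a probability measure and let $0<p<1$. By strict concavity,

$$\theta\equiv\frac1{2\pi}\int_0^{2\pi}(1-\cos\gamma)^p\,d\gamma<1.$$

We claim that for each $f\in L_p(\mu)$ and $\varepsilon>0$ some network satisfies

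$$[f-g]_p\le\theta[f]_p+\varepsilon,\qquad[g^\#]_p\le C_0^p[f]_p+\varepsilon,\tag{5}$$

with $C_0$ as in Lemma 3.2(c). The functional $[\,\cdot\,]_p$ is subadditive, homogeneous of degree $p$, and additive over functions with disjoint supports. Since simple functions are dense, it suffices to treat $f=1_B$.

Given $\eta>0$, take slabs $S_j=\{0\le A_j<1\}$, $j=1,\dots,q$, such that $m=\sum_j1_{S_j}$ has $[m-1_B]_p<\eta$. Let $\tau_j$ be given by Lemma 3.2(c), for the measure $\mu A_j^{-1}$ and accuracy $\eta/q$. Put

$$u_\gamma=\sum_j1_{S_j}\cos(\tau_jA_j+\gamma).$$

At a point where $m=1_B$, the sum has exactly one term if the point is in $B$, and none otherwise. There the mean of $|1_B-u_\gamma|^p$ over $\gamma\in[0,2\pi]$ is $\theta1_B$. At every other point,

$$|1_B-u_\gamma|\le1_B+m\le3|m-1_B|.$$

Hence some $\gamma$ has $[1_B-u_\gamma]_p\le\theta\mu(B)+3\eta$. For this $\gamma$, Lemma 3.2(c) gives a network with

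$$\int|g-u_\gamma|\,d\mu<\eta,\qquad\int(g^\#-C_0m)^+\,d\mu<\eta.$$

Since $[h]_p\le(\int|h|\,d\mu)^p$, we obtain (5) for small $\eta$.

Put $\theta_1=(1+\theta)/2$ and $f_0=f$. As long as $[f_n]_p>0$, use (5) to choose $g_n$ such that $f_{n+1}=f_n-g_n$ satisfies

$$[f_{n+1}]_p\le\theta_1[f_n]_p,\qquad[g_n^\#]_p\le2C_0^p[f_n]_p.$$

Joining the lists gives an expansion with $[f^\#]_p\le2C_0^p(1-\theta_1)^{-1}[f]_p$.

Finally, let $\mu\neq0$ be $\sigma$-finite and let $f\in M^r$. There is a probability measure with the same null sets for which $|f|^{1/2}$ is integrable. The case already proved applies to that measure. □

**PROOF OF THEOREM 2.3:** Let $f_1,f_2,\dots$ be the positive parts of the polynomials with rational coefficients. On every compact set they are uniformly dense among the nonnegative continuous functions. By (4), which does not involve $G$, there are $u_{in}\in\mathcal R$ with

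$$\mu\{|u_{in}-f_i|>1/n\}<\eta\,2^{-i-n-1},\qquad i,n\in\mathbb N.$$

Let $K$ be the intersection of all the closed sets $\{|u_{in}-f_i|\le1/n\}$ with a closed cube of measure greater than $1-\eta/2$. Then $K$ is compact and $\mu(K)>1-\eta$. Moreover, $\mathcal R$ is dense among the nonnegative elements of $C(K)$, and hence among those of $L_p(K,\mu)$ for every $1\le p<\infty$.

Now repeat the proof of Theorem 2.1 with the norm of $X$. In case (a), apply Lemma 3.2(a) with $\sigma$ the image of $\mu|_K$ under $A_j$. In case (b), apply it with $J\supset A_j(K)$. The resulting expansion has $\sum_n\|g_n^\#\|_X<\infty$, which in case (b) gives absolute and uniform convergence.

Suppose finally that $G\ge0$ and $f>0$ in case (b). Start with $f_0=f$. Given a continuous $f_n>0$ on $K$, approximate $f_n/2$ by a positive network $g_n$ so closely that $f_n/3\le g_n\le2f_n/3$. Then $f_{n+1}=f_n-g_n$ satisfies $0<f_{n+1}\le2f_n/3$. Thus $f=\sum_ng_n$ uniformly on $K$, and $f^\#=f$. □

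**PROOF OF THEOREM 2.4:** Choose a finite Borel partition $\{B_i\}$ of $\mathbb R^r$ and numbers $\alpha_i$ such that $|f-\sum_i\alpha_i1_{B_i}|<\varepsilon$ outside a set of measure less than $\varepsilon/3$. By Lemma 3.4 there are slabs $S_{ij}$ such that, outside another set of measure less than $\varepsilon/3$, we have $\sum_j1_{S_{ij}}=1_{B_i}$ for all $i$. Each remaining point lies in exactly one slab.

To $S_{ij}=\{0\le A<1\}$ attach the units $G(aA-l)$, $l=1-k,\dots,a-k$, each with output weight $\alpha_i$. Here $a$ is a large integer. These units all vanish unless $1-k\le aA<a$. Where $0\le aA<a-k$ they sum to one, and at most $k$ of them are nonzero.

The set where $(1-k)/a\le A<0$ or $1-k/a\le A<1$ decreases to the empty set as $a\to\infty$. For large $a$, the union of these sets over all the slabs has measure less than $\varepsilon/3$. The conclusion holds outside the three exceptional sets. □

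**PROOF OF THEOREM 2.5:** (a) Apply Lemma 3.2(b) to the images of $\mu$ restricted to a large cube. It shows that each element of $\mathcal R$ is a limit in measure of positive networks, and for these $g^\#=g$. The proof of Theorem 2.1 now applies with $p=0$ and $\kappa=1$.

(b) The argument is analogous to the Denjoy–Luzin theorem for trigonometric series (Zygmund [18, Chapter VI]). Since $G$ is not peaked, there is an integer $n$, which we may increase to be at least 3, such that $u=|G|$ satisfies

$$\int_Iu\,d\lambda\le n\int_{nI\setminus I}u\,d\lambda\qquad\text{for all bounded intervals }I.\tag{6}$$

Let $\nu$ be the number of break points of $|G|$. Now let $u$ be the restriction of any $|\beta G(A)|$ to a line parallel to the first axis, regarded as a function of $t=x_1$. Then $u$ has at most $\nu$ break points and satisfies (6). This is so even if $u$ is constant.

Put $\eta=n^{-2\nu-1}/8$ and $C=(2+\nu n)/\eta$. We claim that

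$$\int_{-1}^1u\,d\lambda\le C\int_Eu\,d\lambda\tag{7}$$

for every measurable $E\subset[-2,2]$ with $\lambda(E)\ge4-\eta$.

Write $V=\int_Eu\,d\lambda$, and let $Z$ be the union of the closed intervals of radius $2\eta$ about the break points of $u$. If $|t|\le3/2$ and $t\notin Z$, then $u\ge u(t)$ on one half of $[t-2\eta,t+2\eta]$. That half meets $E$ in measure at least $\eta$, so $u(t)\le V/\eta$.

Next let $I$ be one of the intervals of $Z$ that meets $[-1,1]$. The $2\nu+1$ sets $n^{i+1}I\setminus n^iI$, $0\le i\le2\nu$, lie in $[-3/2,3/2]$, and each has measure less than one. Each interval of $Z$ meets at most two of them, so one of them misses $Z$. Applying (6) to the corresponding $n^iI$ gives $\int_Iu\,d\lambda\le nV/\eta$. This proves (7). By addition, (7) also holds for the restriction of any gross output.

Suppose now that $g_i\to f$ in measure and that the $g_i^\#$ are bounded in probability. Let $Y=[0,1]^{r-1}$, understood as a point of mass one when $r=1$. There is $c$ such that, for every $i$, the set $\{g_i^\#>c\}$ meets $[-2,2]\times Y$ in Lebesgue measure less than $\eta/2$. Hence, for $y$ in a set $Y_i\subset Y$ of measure at least $1/2$, its section at $y$ has measure at most $\eta$. For these $y$, (7) gives

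$$\int_{-1}^1|g_i(t,y)|\,dt\le4cC.$$

For each $h>0$ we have $\min(|g_i|,h)\to\min(f,h)$ in $L_1([-1,1]\times Y)$. Averaging over $Y_i$ and letting $i\to\infty$ yields

$$\int_{-1}^1\min(1/|t|,h)\,dt\le4cC,$$

which is false for large $h$.

The last assertions follow. The partial sums of an expansion have gross outputs at most $f^\#$, and positive networks with $G\ge0$ have $g^\#=g$. □

**PROOF OF THEOREM 2.6:** Fix a ball $B$ with center $x_0$. Let $\chi\ge0$ be a nonzero smooth function supported in the concentric ball of half the radius, and put

$$h_n(x)=\chi(x)\cos(n|x-x_0|^2).$$

We use van der Corput's estimate (Stein [15, Chapter VIII, Section 1.2]): for smooth $\psi$ with compact support,

$$\Big|\int e^{iny^2}\psi(y)\,dy\Big|\le Cn^{-1/2}\int|\psi'|\,dy .$$

In suitable orthonormal coordinates $y$ on a hyperplane, $|x-x_0|^2$ is a constant plus $|y|^2$. Applying the estimate in one coordinate, we find that the integral of $h_n$ over any hyperplane is $O(n^{-1/2})$, uniformly over hyperplanes. The hyperplanes that meet the support of $\chi$ cut $B$ in sections whose volumes are bounded below. By Fubini's theorem, therefore,

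$$\Big|\int\phi(A)h_n\,d\lambda^r\Big|\le C_Bn^{-1/2}\int_B|\phi(A)|\,d\lambda^r$$

whenever the right side is finite, with $C_B$ independent of $\phi$ and $A$. If $f=\sum_j\phi_j(A_j)$ almost everywhere on $B$ and $\sum_j|\phi_j(A_j)|$ is integrable there, it follows that

$$\sup_nn^{1/2}\Big|\int fh_n\,d\lambda^r\Big|<\infty.\tag{8}$$

On the other hand,

$$\int|h_n|\,d\lambda^r\ge\int\chi(x)\cos^2(n|x-x_0|^2)\,dx\to\frac12\int\chi\,d\lambda^r>0.$$

So the functionals in (8) have unbounded norms on the Banach space of bounded continuous functions. By the Banach–Steinhaus theorem, the functions satisfying (8) form a set of first category in that space. Choose $f$ outside these sets for all balls with rational center and radius. Every ball contains such a ball, so $f$ has the stated property. □
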